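# Convergence of Q-learning and TAMER Under Advantage Feedback: The Exact Annealing Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—Human trainers often judge an action against what the agent currently does, so their feedback changes as the agent learns. Shah, Halpern, Asadi and Littman (2021) left open whether Q-learning converges under such advantage feedback, and conjectured that annealing its learning rate could stabilize it. We determine exactly which schedules do. For a decreasing learning rate $\alpha_t$, let $\kappa=\limsup_t\alpha_t\log t$. Under advantage feedback, Q-learning almost surely settles on an optimal policy in every finite communicating MDP if and only if $\kappa=\infty$. The same threshold holds for tabular TAMER. In particular, every decreasing Robbins–Monro schedule fails, and for $\varepsilon$-greedy Q-learning a deterministic two-state MDP shows this. Under reward feedback the exact condition is $\kappa=0$, so no schedule serves both kinds of trainer. Adding inertia to the policy restores convergence under reward, policy, and advantage feedback.

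## 1 Introduction

We ask when Q-learning can be taught by feedback that depends on its own policy. Shah et al. (2021) sought learners that succeed whichever of three schemes a trainer adopts. The trainer may report 1) the task's **reward**, 2) whether the action agrees with a target **policy**, or 3) the action's **advantage** under the agent's current policy. MacGlashan et al. (2017) found that the third scheme models human trainers well.

The first two schemes define fixed reward functions, so classical theory applies (Watkins & Dayan, 1992; Tsitsiklis, 1994). For the third, Shah et al. left both Q-learning and TAMER (Knox & Stone, 2008) unresolved. Both are instances of Algorithm 1.

> **Algorithm 1** $\langle Q_0,\hat\gamma,(\alpha_t)\rangle$
>
> **for** $t=0,1,2,\dots$
> 1. Let $\pi_t$ be greedy for $Q_t$, and let $U_t(s)=\max_aQ_t(s,a)$.
> 2. In state $s_t$, choose $a_t$ by the exploration rule. Observe the outcome $s_t'$ and feedback $f_t$.
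> 3. Set $Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big(f_t+\hat\gamma U_t(s'_t)\big)$. Keep all other entries.

Q-learning takes $\hat\gamma$ to be the task's discount $\gamma$. Tabular TAMER takes $\hat\gamma=0$; here a zero signal counts as feedback, whereas the original implementation treats it as silence.

Call a schedule *reliable* if, for every MDP, initial table and exploration rule allowed in Section 2, almost surely $\pi_t$ is optimal for all large $t$. Reliability depends only on $\kappa=\limsup_t\alpha_t\log t$.

| Is the schedule reliable? | $\kappa=0$ | $0<\kappa<\infty$ | $\kappa=\infty$ | Theorems |
|---|---|---|---|---|
| Q-learning, advantage feedback | no | no | **yes** | 1, 2 |
| TAMER, advantage feedback | no | no | **yes** | 1, 5 |
| Q-learning, reward feedback | **yes** | no | no | 3, 4 |

Thus the conjecture holds for schedules such as $1/\sqrt{\log(t+3)}$. It fails for every polynomial schedule, and for every decreasing schedule with $\sum_t\alpha_t^2<\infty$.

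The failure arises as follows. The learner receives positive feedback for correcting its own mistakes. Bootstrapping passes this credit to the actions that cause the mistakes, so they recur. The cycle ends only through fluctuations of probability $e^{-\Theta(1/\alpha_t)}$, and fast annealing suppresses them.

## 2 Background

We use a finite MDP $\langle S,A,T,R,\gamma\rangle$ with $\gamma<1$, whose action sets may depend on the state. An outcome may be terminal. It then has value zero, and the next step begins at a fixed start state. We assume that every state is reachable from every other, counting restarts. Time $t$ runs across episodes, and greedy ties are broken in a fixed order.

The advantage is $A^\pi=Q^\pi-V^\pi$, and $A^*$ is that of an optimal policy. For deterministic $\pi$ we have $A^\pi(s,\pi(s))=0$. We use the policy improvement theorem in the following form. Switching one state to an action of zero advantage leaves $V^\pi$ unchanged. Switching to an action of positive advantage raises $V^\pi$ somewhere and lowers it nowhere. A policy with no positive advantage is optimal.

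A *schedule* is a deterministic nonincreasing sequence in $(0,1]$ with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. An *exploration rule* may depend on the history, but gives every action probability at least some $p>0$. The $\varepsilon$-greedy rule, with $0<\varepsilon<1$, draws a uniform action with probability $\varepsilon$ and otherwise follows $\pi_t$.

Decrease $p$ so that it also bounds the positive transition probabilities from below. To *steer* the learner is to prescribe each action and a possible outcome as a function of the history. A prescription is followed for $k$ steps with conditional probability at least $p^{2k}$.

For a set $E$ of steps and an interval $I$, define the *mass* $|E|_I=\sum_{t\in E\cap I}\alpha_t$, and write $|I|=|I|_I$. Because the rates decrease,

$$|I|\le k(|E|_I+1)\quad\text{if every $k$ consecutive steps of $I$ meet $E$.}\tag{1}$$

Steering can update any pair $(s,a)$ within $|S|$ steps. By Lévy's conditional Borel–Cantelli lemma, the updates of each pair almost surely have infinite mass.

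When $\kappa<\infty$, masses obey bounds on all intervals at once.

**Lemma 1:** Suppose $\alpha_t\log(t+2)\le\bar\kappa$ for all $t$. Fix $\eta,\zeta>0$ and $k\ge1$. There is a constant $C=C(\bar\kappa,\eta,\zeta,k)$ with the following property. Let $J,E$ be random sets of steps, where $t\in J$ is decided before $a_t$ is drawn and $t\in E$ is decided by the end of step $t$. Let $q\in(0,1]$.

(a) Suppose $E\subseteq J$ and each step lies in $E$ with conditional probability at most $q$. Then, with probability at least $1-\zeta$, every interval satisfies $|E|_I\le Cq|J|_I+\eta$.

(b) Suppose that, whenever $t\in J$, the set $E$ meets $[t,t+k)$ with conditional probability at least $q$. Then, with probability at least $1-\zeta$, every interval satisfies $q|J|_I\le C(|E|_I+1)$.

**Proof:** Fix a left endpoint $u$ and $\theta\ge1$. For $t\ge u$, put $w_t=\theta\alpha_t/\alpha_u\le\theta$.

For (a), the inequality $e^w-1\le we^\theta$ shows that $\exp\sum_tw_t(1_E-qe^\theta1_J)$ is a supermartingale. By Ville's inequality, $|E|_I\le qe^\theta|J|_I+\eta$ for all $I$ starting at $u$, except with probability $e^{-\theta\eta/\alpha_u}$.

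For (b), let $\xi_t$ indicate that $t\in J$ and $E$ meets $[t,t+k)$. Since $1-e^{-w}\ge w/(2\theta)$, the process $\exp\sum_tw_t(q1_J/(2\theta)-\xi_t)$ is a supermartingale along each residue class modulo $k$. Except with probability $ke^{-\theta/\alpha_u}$, therefore,

$$\frac q{2\theta}|J|_I\le k+\sum_{t\in I}\alpha_t\xi_t\le k+k|E|_I+k^2.$$

The last inequality uses $\sum_t(\alpha_t-\alpha_{t+j})\le j$, and the fact that a shift by $j$ moves at most $j$ steps out of $I$.

Finally, $\sum_ue^{-c/\alpha_u}\le\sum_u(u+2)^{-c/\bar\kappa}\to0$ as $c\to\infty$. Take $\theta$ large and sum over $u$. $\Box$

## 3 Q-learning Under Advantage Feedback

Under advantage feedback, the trainer evaluates the learner's greedy policy and reports

$$f_t=A^{\pi_t}(s_t,a_t).$$

### 3.1 Slow Annealing

The positive result needs only the signs of this feedback. Call feedback *sign-correct* if $f_t$ has the sign of $A^{\pi_t}(s_t,a_t)$ and its nonzero magnitudes lie in a fixed interval $[g,B]$ with $g>0$. The magnitudes may depend on the history. Advantage feedback is sign-correct because there are finitely many greedy policies.

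**Theorem 1:** Let $\kappa=\infty$ and $\hat\gamma\in[0,1)$. Under sign-correct feedback, almost surely $\pi_t$ is optimal for all large $t$. Under advantage feedback, also $Q_t\to A^*$ almost surely.

**Proof:** All entries and all targets $f_t+\hat\gamma U_t(s_t')$ are bounded in absolute value by $W=\max(\|Q_0\|_\infty,B/(1-\hat\gamma))$. An update therefore moves an entry by at most $2W\alpha_t$. Put $\delta=g/4$ and

$$\mathcal G=\{Q:\ \|U\|_\infty\le\delta,\ \ Q(s,a)\le-2\delta\text{ whenever }A^*(s,a)<0\}.$$

In $\mathcal G$ the greedy policy is optimal. Optimal actions then have targets in $[-\delta,\delta]$, and the others have targets at most $-3\delta$. Hence $\mathcal G$ is absorbing.

We show that the learner can be steered into $\mathcal G$ within bounded mass, from any table, once the rates are at most $\bar\alpha$. Let $N$ be the number of deterministic policies, put $\sigma=(1-\hat\gamma)\delta/8$, and choose $\bar\alpha$ so that

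$$2W|S|\bar\alpha\le\sigma,\qquad 2WN\bar\alpha\le\delta/2.$$

*Stage 1: make $\|U\|_\infty\le\delta/2$.* Suppose $M=\|U\|_\infty>\delta/2$, and put $b=\hat\gamma(M+\sigma)\le M$. A *sweep* has one phase for each state $s$. In that phase, take the greedy action at $s$. At each other state, always take the same action and outcome, chosen on a shortest path to $s$. End the phase when $|U(s)|\le b+\sigma$.

While $\|U\|_\infty\le M+\sigma$, every greedy action has target in $[-b,b]$. This has three consequences within a phase.

- No $U(s')$ falls below the smaller of its starting value and $-b$, because a non-greedy update cannot lower a maximum.
- At $s'\ne s$, only one entry changes. If it exceeds both $b$ and the starting value of $U(s')$, it is greedy and cannot rise. So it exceeds the larger of these two numbers by at most $2W\bar\alpha$.
- $U(s)$ never exceeds the larger of its starting value and $b$. If $U(s)>b+\sigma$, a visit lowers $\sum_a(Q(s,a)-b)_+$ by at least $\sigma\alpha_t$. If $U(s)<-b-\sigma$, a visit raises $U(s)$ by at least $\sigma\alpha_t$.

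By induction, $\|U\|_\infty\le M+\sigma$ throughout the sweep. Each phase has bounded mass, by the third point and (1). The sweep ends with

$$\|U\|_\infty\le b+2\sigma\le\hat\gamma M+3\sigma\le M-\sigma.$$

At most $W/\sigma$ sweeps are needed.

*Stage 2: improve the policy monotonically.* Call an action a *hazard* if its current advantage is negative but its entry exceeds $-2\delta$. Call an action *useful* if it is a hazard or has positive advantage. At the current state, take a hazard if there is one. Failing that, take an action of positive advantage. Failing that, step toward the nearest state with a useful action.

Suppose $\|U\|_\infty\le\delta$, and consider the advantage of the action taken.

- If it is negative, the target is at most $-3\delta$. A hazard falls by at least $\delta\alpha_t$, and any other such entry stays at most $-2\delta$. Neither $U$ nor the greedy policy changes.
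- If it is zero, $\|U\|_\infty$ does not increase. The state has no hazard, so its new greedy action has nonnegative advantage.
- If it is positive, the target is at least $3\delta$, and the entry rises by at least $2\delta\alpha_t$. Either $U$ and the policy are unchanged, or the policy strictly improves and $\|U\|_\infty$ grows by at most $2W\bar\alpha$.

Thus $V^{\pi_t}$ never decreases, and so it changes fewer than $N$ times. The bound $\|U\|_\infty\le\delta$ is therefore preserved.

While $V^{\pi_t}$ is constant, so is the advantage function. During such a period, the bounded quantity

$$\sum_{A^{\pi_t}(s,a)<0}\max(Q(s,a),-2\delta)-\sum_{A^{\pi_t}(s,a)>0}Q(s,a)$$

never rises, and each useful step lowers it by at least $\delta\alpha_t$. Other steps leave the set of useful actions unchanged, so a useful step occurs every $|S|$ steps. By (1), after bounded mass no useful action remains. The policy is then optimal and has no hazards, so $Q\in\mathcal G$.

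*Probability of success.* Let $\Lambda$ bound the total mass of both stages. Take $t\to\infty$ along a sequence with $\alpha_t\log t\to\infty$. Divide $[t/2,t]$ into blocks of $k=\lceil\Lambda/\alpha_t\rceil+1=o(\log t)$ steps. Each block has mass greater than $\Lambda$, so it ends in $\mathcal G$ with conditional probability at least $p^{2k}=t^{-o(1)}$. Hence

$$\mathbb P(Q_t\notin\mathcal G)\le\exp(-t^{1-o(1)})\to0,$$

and absorption is almost sure.

Under advantage feedback in $\mathcal G$, we have $f_t=A^*(s_t,a_t)$. Since $\max_aA^*(s,a)=0$, every target is within $\hat\gamma\|Q_t-A^*\|_\infty$ of $A^*(s_t,a_t)$. Thus $\|Q_t-A^*\|_\infty$ decreases to a limit $D$. Each pair has infinite update mass, so $D\le\hat\gamma D$ and $D=0$. $\Box$

### 3.2 Fast Annealing

Let $M(n,\gamma)$, with $n\ge3$ and $\gamma\ge0.9$, be the following deterministic MDP. It has states 1 and 2 and starts in state 1. The actions, in tie-breaking order, are:

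- **move**, which goes to the other state and pays 0;
- **stop**, which ends the episode and pays $i$ in state $i$;
- in state 2 only, $n-2$ **quit** actions, which end the episode and pay 0.

Name a policy by its actions in states 1 and 2. The optimal policy is MS, and the advantages are as follows.

| Policy | $(V(1),V(2))$ | 1, move | 1, stop | 2, move | 2, stop |
|---|---|---|---|---|---|
| MM | $(0,0)$ | $0$ | $1$ | $0$ | $2$ |
| SM | $(1,\gamma)$ | $\gamma^2-1$ | $0$ | $0$ | $2-\gamma$ |
| SS | $(1,2)$ | $2\gamma-1$ | $0$ | $\gamma-2$ | $0$ |
| MS | $(2\gamma,2)$ | $0$ | $1-2\gamma$ | $2\gamma^2-2$ | $0$ |

Write $y_i=Q(i,\text{move})$, $z_i=Q(i,\text{stop})$ and $m=\min(y_1,y_2)$. Call a table *admissible* if $y_1,y_2\le3$, $z_1\in[-1,1]$, $z_2\in[0,2]$, and all quit entries are nonpositive. Inspecting the targets shows that updates preserve admissibility. In particular, quit is never greedy.

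Call step $t$ *open* if $\pi_t(2)=\text{stop}$. At every other step, the greedy policy has value at most 1 at the start state, against the optimum $2\gamma$. Say that a run *fails* if

$$\limsup_{t\to\infty}\ |\text{open}|_{[0,t)}\big/|[0,t)|\le0.01.$$

**Theorem 2:** Fix $\varepsilon\in(0,1)$, and run $\varepsilon$-greedy Q-learning under advantage feedback. Let $Q^\circ$ be the table with $y_1=y_2=1$ and all other entries zero.

(a) For every schedule with $\kappa<\infty$, there is an MDP $M(n,\gamma)$ on which the run fails with probability at least $0.99$ from $Q^\circ$, and with positive probability from the zero table.

(b) There is a single MDP $M(n,\gamma)$ on which every schedule with $\kappa=0$ fails with positive probability from $Q^\circ$.

A greedy stop action has target zero. So while $m$ stays positive, stop soon loses its place after becoming greedy. Under SS, moving earns about $+1$ in state 1 and about $-1$ in state 2. The quit actions make the second event much rarer than the first, and the surplus sustains $m$. The next lemma makes this precise.

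**Lemma 2:** Fix $\varepsilon$, $\bar\kappa<\infty$ and $x\in(0,1/4]$. There are $n$ and $\gamma_0<1$ such that the following holds for all $\gamma\in[\gamma_0,1)$ and all schedules with $\alpha_t\log(t+2)\le\bar\kappa$. From any admissible table with $m\ge2x$, the run fails with probability at least $0.99$.

**Proof:** We apply Lemma 1 eight times, each with $\zeta=1/800$, and work on the event that all eight conclusions hold. Constants $C$ depend only on $\varepsilon,\bar\kappa,x$. We will choose a large constant $K$, then $n$, and then $\gamma_0$.

Write a move update at state $i$, with $j$ the other state, as

$$y_i\leftarrow(1-\alpha_t)y_i+\alpha_ty_j+\alpha_t\iota_t,\qquad\iota_t=f_t+\gamma U_t(j)-y_j.\tag{2}$$

This is an averaging step followed by an *input* $\alpha_t\iota_t$. Call a move in state 2 at an open step a *penalty*, and a move in state 1 under SS a *bonus*. Since $\gamma U_t(j)-y_j\ge-3(1-\gamma)$, the table gives

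$$\iota_t\ge-7(1-\gamma)-1_{\text{penalty}},\qquad\iota_t\ge\tfrac12\ \text{ at a bonus}.\tag{3}$$

*Step 1: open steps are rare.* Let $I$ be an interval on which $m\ge x$. Call a non-greedy stop in state 2 a *trial*. A trial has conditional probability at most $1/n$, so Lemma 1(a) gives $|\text{trials}|_I\le C|I|/n+1$.

A trial raises $z_2$ by at most $2\alpha_t$. A greedy stop in state 2 lowers it by $\alpha_tz_2\ge\alpha_tx$. These greedy stops therefore have mass at most $(2+2|\text{trials}|_I)/x$. From any open step, one occurs within two steps with probability at least $\varepsilon(1-\varepsilon)/2$. Lemma 1(b) now gives

$$|\text{open}|_I\le C_1(1+|I|/n).\tag{4}$$

Take $n\ge100C_1$. It suffices to prove that $m\ge x$ forever.

*Step 2: the move entries mix.* From any step, a move in state 1 occurs within two steps with probability at least $\varepsilon/2$. From a step that is not open, a move in state 2 does so with probability at least $\varepsilon(1-\varepsilon)/2$. By two applications of Lemma 1(b) and by (4), there is a constant $L$ such that each move has mass at least 1 in every interval of mass at least $L$ on which $m\ge x$.

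Choose $t_0=t_0(\bar\kappa)$ so that $\alpha_t\le1/2$ for $t\ge t_0$. Over such an interval starting at or after $t_0$, the product of the averaging matrices in (2) has every entry at least

$$\rho=4^{-(L+1)}.$$

To see this, consider the shortest initial segment of mass at least $L$. On it, $\prod_t(1-\alpha_t)\ge\rho$, which bounds the diagonal entries. For an off-diagonal entry, the terms with exactly one change of index sum to at least $\rho$ times the mass of the corresponding move. Later averaging matrices preserve these bounds.

*Step 3: losses are small.* Put $\delta=\rho x/10$. Lemma 1(a) gives $|\text{penalties}|_I\le(C/n)|\text{open}|_I+\delta/3$. Suppose $m\ge x$ on $I$ and $|I|\le Kn+1$. By (3) and (4), the negative inputs in $I$ have total size at most

$$CC_1(K+2)/n+\delta/3+7(1-\gamma)(Kn+1)\le\delta,$$

provided $n$ is large given $K$, and $\gamma$ is then close enough to 1.

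Averaging never lowers $m$. By induction on time, if $m_u\ge x+\delta$, then $m\ge m_u-\delta$ throughout the next interval of mass at most $Kn+1$. Taking $Kn\ge t_0$, we get $m_{t_0}\ge2x-\delta\ge x+\delta$.

*Step 4: the level is restored.* Divide the time from $t_0$ on into intervals $[u,v)$ of mass between $Kn$ and $Kn+1$. We show that $m_u\ge x+\delta$ implies $m_v\ge x+\delta$. With Step 3, this proves the lemma.

Suppose instead that $m_v<x+\delta$. Remove from $[u,v)$ its shortest final segment of mass at least $L$, and call the rest $I$. By linearity of (2) and Steps 2 and 3,

$$m_v\ge m_u+\rho\cdot(\text{total positive input in }I)-\delta,$$

$$m_v\ge(1-\rho)x+\rho\max(y_{1,t},y_{2,t})-\delta\qquad(t\in I).$$

Hence the positive input in $I$ totals at most 1, and $y_1,y_2\in[x,1.2x]$ on $I$. In particular, $y_i\le0.3$ and $|\text{bonuses}|_I\le2$.

A move changes $d=|y_1-y_2|$ to at most $(1-\alpha_t)d+\alpha_t|\iota_t|$, and it changes $y_i$ by at most $\alpha_t(d+|\iota_t|)$. So the combined total variation of $y_1,y_2$ on $I$ is at most $d_u+2(1+\delta)\le3$.

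Say that state $i$ is *wide* at step $t$ if $y_i-z_i>\alpha_t/2$. Consider

$$\Phi_i=(y_i-z_i-\alpha_t/3)_+.$$

It starts below 2, and changes in $y_i$ and $\alpha_t$ add at most 4 to it over $I$. A greedy stop in state $i$ leaves $y_i-z_i\le0.3\alpha_t$, so it adds nothing. A trial raises $z_2$ by at least $0.7\alpha_t$, and a stop in state 1 under MM raises $z_1$ by at least as much. If the state is wide, such an update lowers $\Phi_i$ by at least $\alpha_t/6$. The only remaining stop is in state 1 under MS. That step is open and adds at most $2\alpha_t$ to $\Phi_1$. We draw two conclusions.

- Trials with state 2 wide have mass at most $C$. From any step with state 2 wide, one occurs within two steps with probability at least $\varepsilon^2/(2n)$. By Lemma 1(b), steps with state 2 wide have mass at most $Cn$.
- Stops in state 1 under MM with state 1 wide have mass at most $CK$, by (4). By Lemma 1(b), steps in state 1 that are not open and have state 1 wide have mass at most $CK$.

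Put $k=\lceil1/x\rceil+4$. Steps with $\alpha_{t+k}<0.99\alpha_t$ have mass at most $100\sum_t(\alpha_t-\alpha_{t+k})\le100k$. Call a step in state 1 *ready* if it is not open, neither state is wide, $y_1,y_2\in[x,1.2x]$, and $\alpha_{t+k}\ge0.99\alpha_t$. From a ready step, with $\alpha=\alpha_t$, the following actions produce a bonus within $k$ steps.

1. Stop in state 1 until $z_1\ge y_1+\alpha/10$. If stop is not greedy, one update suffices, because it adds at least $0.69\alpha$. If it is greedy with a smaller margin, at most $\lceil1/x\rceil$ updates make it non-greedy with $y_1-z_1\le0.3\alpha$, and one more then suffices.
2. Move to state 2. This raises $y_1$ by at most $0.2x\alpha\le\alpha/20$, so the policy remains SM.
3. Stop in state 2. This raises $z_2$ by at least $0.69\alpha$, so the policy becomes SS.
4. Move in state 1. This is a bonus.

The sequence has probability at least $(\varepsilon/2)^k/n$. By Lemma 1(b), the ready steps in $I$ have mass at most $Cn$.

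Every step in state 2 follows a step in state 1. So the steps of $I$ in state 1 have mass at least $(Kn-L-2)/2$. Each of them is open, has a wide state, has $\alpha_{t+k}<0.99\alpha_t$, or is ready. Adding the bounds gives

$$Kn\le C_2(n+K),$$

with $C_2$ independent of $K,n,\gamma$. This is false when $K,n>2C_2$. $\Box$

**Proof of Theorem 2:** For (a), put $\bar\kappa=\sup_t\alpha_t\log(t+2)$. Every tail of the schedule obeys the same bound.

Start from the zero table, whose greedy policy is MM. Take (1, stop), (1, move), (2, stop). The policy is now SS, with $z_1=\alpha_0$, $z_2\ge\alpha_2$ and $y_1\ge-1$. Alternate (1, move) and (2, quit), ending just after the first move that makes $y_1\ge z_1$. For $\gamma$ near 1, these moves have target at least $1+\alpha_2/2$. So this happens by a time $t_1$ that depends only on the schedule.

Now take (2, move) under MS. For $\gamma$ near 1, its target $2\gamma^2-2+\gamma y_1$ is at least $\alpha_0/2$. We have reached $m\ge2x$, with $x=\alpha_0\alpha_{t_1}/4$, along a path of positive probability. Apply Lemma 2 with this $x$, both to the table just reached and to $Q^\circ$.

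For (b), take the MDP that Lemma 2 gives for $\bar\kappa=1$ and $x=1/4$. If $\kappa=0$, some tail of the schedule obeys this bound. With positive probability the learner takes only (1, stop) until that tail begins, which leaves $y_1=y_2=1$. $\Box$

## 4 Q-learning Under Reward Feedback

Now let $f_t=R(s_t,a_t)$. The fluctuations that Theorem 1 needs become harmful.

**Theorem 3:** Let $\kappa>0$ and $\varepsilon,\gamma\in(0,1)$. There is a two-state MDP on which $\varepsilon$-greedy Q-learning under reward feedback, started from zero, almost surely has a suboptimal greedy policy infinitely often.

**Proof:** The start state has two actions. *Safe* pays $\gamma\sigma/2$ and ends the episode. *Risky* pays zero. With probability $\sigma$ it leads to a state whose only action pays 1 and ends the episode; otherwise it ends the episode at once. Risky is optimal. All entries stay in $[0,1]$, and the safe entry tends to $\gamma\sigma/2$.

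Fix a finite $\kappa'\in(0,\kappa)$ and put $h=(4/\varepsilon)\log(4e/(\gamma\sigma))$. Choose $\sigma$ so small that $h\log\frac1{1-\sigma}\le\kappa'/2$. For large $t$ with $\alpha_t\log t\ge\kappa'$, divide $[t/2,t]$ into blocks of $k=\lceil h/\alpha_t\rceil=O(\log t)$ steps.

Attach independent exploration and outcome coins to all steps. Call a block *unlucky* if all its outcome coins are failures and at least $\varepsilon k/4$ of its exploration coins force risky. Blocks are unlucky independently, each with probability at least

$$(1-\sigma)^k/2\ge(1-\sigma)t^{-1/2}/2.$$

So some block is unlucky with probability tending to one. At its end, the risky entry is at most $e^{1-\varepsilon h/4}=\gamma\sigma/4$, which is eventually below the safe entry. $\Box$

Theorems 2 and 3 together show that no schedule makes Q-learning reliable under both reward and advantage feedback. This holds even if we fix $\varepsilon$-greedy exploration and the zero initial table.

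## 5 Q-learning With Inertia Under All Three Types of Feedback

Shah et al. suggested that two-timescale stochastic approximation (Borkar, 1997) might help. It does, once the policy has a rate of its own. Let the trainer evaluate the stochastic policy $\mu_t$ defined by

$$\mu_{t+1}=(1-\beta_t)\mu_t+\beta_t\pi_{t+1},\qquad\beta_t\in[0,1],\quad\beta_t=o(\alpha_t),\quad\textstyle\sum_t\beta_t=\infty.$$

We allow any fixed mixture of the three schemes:

$$f_t=w_1R(s_t,a_t)-w_21\{a_t\ne\pi^*(s_t)\}+w_3A^{\mu_t}(s_t,a_t)+\text{noise}.$$

Here $\pi^*$ is a deterministic optimal policy. The weights are unknown, nonnegative and not all zero. The noise is bounded and has mean zero given the history and action. Policy feedback is shifted to $\{-1,0\}$ so that it does not reward long episodes.

**Theorem 4:** If $\kappa=0$ and $\hat\gamma=\gamma$, then almost surely $\pi_t$ is optimal for all large $t$, and $V^{\mu_t}\to V^*$.

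**Proof:** Put $\tilde R=(w_1+w_3)R-w_21\{a\ne\pi^*(s)\}$, and let $\tilde Q^*$ be its optimal action-value function. The policy $\pi^*$ maximizes the value of both terms at every state. Hence every policy optimal for $\tilde R$ is optimal for $R$.

Let $E_t(s,a)=Q_t(s,a)+w_3V^{\mu_t}(s)-\tilde Q^*(s,a)$, a bounded sequence. Fix a pair, and let $r_t$ equal $\alpha_t$ when it is updated and zero otherwise. Since $V^\mu$ is Lipschitz in $\mu$, substitution into the update gives

$$E_{t+1}(s,a)=(1-r_t)E_t(s,a)+r_t(h_t+\nu_t)+O(\beta_t).$$

Here $|h_t|\le\gamma\|E_t\|_\infty$, and $r_t\nu_t$ is a martingale difference of size $O(\alpha_t)$.

Fix $\zeta>0$. By Lemma 1(b), there is $L$ such that, with probability at least $1-\zeta$, every interval of mass at least $L$ gives every pair mass at least 1. On the longest interval of mass at most $L+1$ starting at $u$, the maximal Azuma inequality bounds the probability that a partial sum of $r_t\nu_t$ exceeds $\eta$ in absolute value by $2e^{-c\eta^2/\alpha_u}$. Because $\kappa=0$, this is summable in $u$ for every $\eta>0$. These partial sums therefore tend to zero almost surely.

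Unroll the recursion over an interval $[u,v)$ of mass in $[L,L+1]$, and sum the noise by parts. Since $\prod_t(1-r_t)\le e^{-1}$,

$$\|E_v\|_\infty\le\big(\gamma+(1-\gamma)e^{-1}\big)\sup_{t\ge u}\|E_t\|_\infty+o(1).$$

Thus $E_t\to0$, and this is almost sure because $\zeta$ was arbitrary. The term $w_3V^{\mu_t}(s)$ does not affect greedy choices, so $\pi_t$ is eventually optimal. Finally, $\sum_t\beta_t=\infty$ sends the weight of $\mu_t$ on suboptimal actions to zero. $\Box$

When $w_2=w_3=0$, the policy $\mu_t$ plays no role. This gives the classical positive entry in the last row of our first table.

## 6 Comparison With Other Algorithms

### 6.1 TAMER

Theorem 1 covers tabular TAMER. Its threshold is sharp there too, although our counterexample uses a designed exploration rule rather than $\varepsilon$-greedy.

**Theorem 5:** No schedule with $\kappa<\infty$ is reliable for tabular TAMER under advantage feedback.

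**Proof:** Take $\gamma=2/3$ and a ring of six states whose edges alternately pay 1 and 0. Each ring state has two *ring actions*, which cross its edges, and a quit action, which pays 0 and ends the episode. A separate start state has one action of reward 0 leading to each ring state. Initialize the ring entries to 1 and all others to 0. Entries stay in $[-3,3]$, and quit entries stay nonpositive.

Every ring action $(s,a)$ has advantage 1 under some policy $\pi^{s,a}$ that never quits. If $a$ pays 1, use the policy that always crosses a zero edge. If $a$ pays 0, let the policy cross the paying edge at $s$ and then bounce on the next zero edge. From the destination of $a$, let it bounce on a paying edge. This involves five distinct states, and the advantage is $3\gamma-1=1$.

Put $x=0.01$, and choose $t_0$ with $\alpha_{t_0}\le x/10$. At each step the exploration rule takes a uniform action with probability $q$, which we call a *slip*. Otherwise it follows a plan. Before $t_0$, the plan uses no ring actions. Afterwards it runs *laps*, in which it serves each ring state twice in succession. To serve $s$, whose current non-greedy ring action is $a$, it does the following.

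1. While another ring state disagrees with $\pi^{s,a}$, it updates that state's greedy action. This *decay* has feedback 0.
2. It then updates $(s,a)$. This *lift* has feedback 1.

The plan travels by quitting and restarting, so any three consecutive steps after $t_0$ contain a decay, a lift or a slip. For small $q$, Lemma 1(a) shows that with probability at least $0.99$ there is no slip before $t_0$, and every interval has

$$|\text{slips}|_I\le Cq|I|+x/100.\tag{5}$$

On this event, we claim that all ring entries stay at least $x$. Suppose the claim first fails at time $v$ and state $s$. Let $m$ be the smaller ring entry at $s$. Let $u\ge t_0$ be the last earlier time with $m>2x$, and put $I=[u+1,v)$.

In $I$, a decay lowers $m$ only when it changes the greedy action at $s$, and then by at most $2x\alpha_t$. This happens at most once per service of another state, plus once per slip. Two successive lifts at $s$, with no slip between them, raise $m$ by at least $1-2x$ times the second lift's rate. A slip moves an entry by at most $6\alpha_t$. So a complete lap, with first rate $\alpha'$ and last rate $\alpha''$, changes $m$ by at least

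$$0.98\alpha''-0.2\alpha'-8|\text{slips}|_{\text{lap}}.$$

For a lap containing a slip, this uses $\alpha''\le|\text{slips}|_{\text{lap}}$. Let $\Lambda$ be the sum of $\alpha'$ over the complete laps in $I$. The differences $\alpha'-\alpha''$ total at most $\alpha_u$, and there are at most two partial laps. Including step $u$,

$$m_v-m_u\ge0.78\Lambda-8\alpha_u-8|\text{slips}|_I.\tag{6}$$

The sum of the ring entries is bounded. It falls by at least $x\alpha_t$ at a decay and rises by at most $6\alpha_t$ at a lift or slip. Lifts have mass at most $12\Lambda+24$. By (1), therefore, $|I|\le C'(1+\Lambda+|\text{slips}|_I)$ for an absolute constant $C'$. For small $q$, (5) now gives $|\text{slips}|_I\le x(1+\Lambda)/50$. Then (6) gives $m_v\ge m_u-0.96x>x$, a contradiction.

If $\pi_t$ were eventually optimal, the zero-paying ring actions would eventually always receive feedback $-1$. Their entries would become negative, which the claim excludes. $\Box$

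### 6.2 Related Methods

MacGlashan et al. (2017) and Shah et al. (2021) compare these learners under advantage feedback experimentally. We know of no earlier convergence criterion for either one.

The closest analyzed method is optimistic policy iteration, whose targets are the values of the current greedy policy. It converges under uniform updates (Tsitsiklis, 2002) and can oscillate under nonuniform ones (Bertsekas & Tsitsiklis, 1996). Theorem 1 rests on a property that those targets lack: the greedy action always receives zero feedback.

Positive reward cycles are a known problem when learning from people (Knox & Stone, 2015). For a fixed policy, advantage feedback is a potential-based shaping of the reward, which preserves optimal policies (Ng et al., 1999). That observation and the change of variables of Wiewiora (2003) underlie Theorem 4. In Theorem 2, every reward function that the trainer uses has the correct optimal policy, and the learner still fails.

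The scale $1/\log t$ is familiar from simulated annealing (Hajek, 1988). The condition $\alpha_t=o(1/\log t)$ is a classical way to control bounded noise in stochastic approximation (Benaïm, 1999).

## 7 Conclusion

Annealing makes Q-learning and tabular TAMER reliable under advantage feedback exactly when $\limsup_t\alpha_t\log t=\infty$. Q-learning under reward feedback requires this quantity to be zero. A Q-learner facing an unknown trainer therefore needs a change beyond its schedule, and policy inertia is sufficient.

These thresholds concern one decreasing learning rate shared by all entries and a trainer who evaluates the greedy policy. We have not treated rates based on per-entry visit counts. We also have not decided whether fast annealing can defeat TAMER when exploration is restricted to $\varepsilon$-greedy.
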